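# Best Response Finds Planted Clusters Under Gaussian Noise: Parallel Clustering of Bandits Below the Pairwise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Pan and Maghsudi (2023) let the users of a parallel linear bandit form their own clusters: a random user repeatedly moves to the coalition it likes best. Their clustering guarantee begins only once every user can be estimated on its own. We show that these dynamics can work on far noisier data.

Consider a hedonic game with two sides, $n$ players, hidden balanced signs $z_i$, and pairwise values $\lambda z_iz_j/\sqrt n+N(0,1)$. If $\lambda/\log^2n\to\infty$, best response from a random split recovers the clusters exactly in $O(n\log n)$ steps with probability $1-o(1)$. No algorithm can do so below $\lambda\approx\sqrt{2\log n}$. The guarantees we know for comparable local searches, proved for random graphs, need $\lambda\ge n^{1/4}$.

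We apply the result to bandits with Gaussian payoff noise, known problem parameters and a fixed number of well-conditioned clusters. A modified game, followed by a split test, identifies all clusters with probability $1-o(1)$. The factor $d$ in the known identification time becomes $1+\sqrt{d/n}$, up to logarithms.

## 1. Introduction

A recommender that serves many users can model each as a linear bandit with an unknown feature vector in $\mathbb R^d$. When the users form a few clusters, pooling their observations lowers the regret. Existing algorithms usually find the clusters by comparing pairs of estimates with a threshold (Gentile et al., 2014; Li et al., 2019).

Cheng et al. (2023) proposed to let the clusters organize themselves. In their algorithm CLUB-HG, the users play a hedonic game on their estimates, and uniformly random proposers take best responses. In experiments, this finds the clusters sooner than threshold rules do. The analysis, however, waits until each estimate is accurate to a fraction of the gap between clusters, and by then thresholds work as well. It leaves open how much statistical power selfish moves really have.

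A player who evaluates a coalition averages many noisy comparisons, so the game might succeed when every single comparison is nearly useless. But an uninformed partition has correlation only $n^{-1/2}$ with the truth, so the early moves mostly fit noise. The players also reuse that noise whenever they propose again, so the dynamics could freeze in a meaningless equilibrium.

We prove that under Gaussian noise they do not. Our contributions are as follows.

- In a general planted game with two sides, best response from a random split reaches and keeps a constant correlation with the hidden structure when the signal exceeds the spectral norm of the noise by a factor $\omega(\log^2 n)$. Two clusters are recovered exactly (Theorems 1 and 2).
- On estimates with unit Gaussian noise, a game with inner-product utilities recovers two clusters of comparable size at squared separation $\omega((1+\sqrt{d/n})\log^2n)$ (Theorem 3). In the distance game of CLUB-HG, the true partition can fail to be an equilibrium for every threshold when the squared separation is $o(\sqrt d)$ (Proposition 1).
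- Under Assumptions 1–4 below, we obtain the corresponding regret bound for any fixed number of clusters (Theorem 4).

### 1.1. Related Work

The clustering terms of Cheng et al. (2023) and Li et al. (2025) are of order $nd/(\lambda_x\gamma^2)$ up to logarithms, at constant noise level. Here $\gamma$ is the gap and $\lambda_x$ measures the diversity of the contexts. Hedonic clustering games are due to Feldman et al. (2015). Local search for Euclidean clustering is PLS-hard in the worst case (Manthey et al., 2024).

The closest results concern dense planted bisections with edge probabilities $p$ and $q$, where $\lambda\asymp(p-q)\sqrt n$.

- Jerrum and Sorkin (1998), for Metropolis, and Cohen-Addad et al. (2020), for Louvain, need $\lambda\ge n^{1/3+\epsilon}$.
- Carson and Impagliazzo (2001) need $\lambda\ge n^{1/4}\,\mathrm{polylog}\,n$ for generic randomized hill climbing.
- Specially scheduled procedures come close to the threshold (Condon and Karp, 2001; Carson and Impagliazzo, 2001). The idea that newly placed vertices amplify an imbalance comes from this work.
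- Liu et al. (2024) obtain constant correlation at constant $\lambda$ for Glauber dynamics. They work at positive temperature, where players also make moves that hurt them.

These papers use different move rules, and most use Bernoulli noise. To our knowledge, no polylogarithmic guarantee was known for best response with random proposers under either Bernoulli or Gaussian noise.

For centralized algorithms, the exact recovery threshold is $\lambda=\sqrt{2\log n}$ in the Gaussian pairwise model (Bandeira, 2018). For a mixture $\pm\mu+N(0,I_d)$ it is $\|\mu\|^2\asymp\log n+\sqrt{(d/n)\log n}$ (Ndaoud, 2022). We borrow from the latter paper the use of inner products without the diagonal. Our Lemma 1 adapts a change-of-measure idea from query lower bounds for PCA (Simchowitz et al., 2018) and from adaptive data analysis (Russo and Zou, 2016).

## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\ell=\log n$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. The parameters $m$ and $\kappa$ are fixed, and the positive constants $c,C$ may depend on them. All other parameters may vary with $n$.

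There are $n$ users with unknown vectors $\theta_i\in\mathbb R^d$, $\|\theta_i\|\le1$. These take $m\ge2$ distinct values, which define the clusters. In each round, every user receives an action set, selects an action $x$ and observes $\theta_i^Tx$ plus noise. The regret $R(T)$ sums, over users and rounds, the difference between the best available mean payoff and the selected one.

**Assumption 1 (Separation).** Distinct cluster vectors are at distance at least $\gamma$.

**Assumption 2 (Action regularity).** Each user's actions are i.i.d. copies of a vector $X$ with $\|X\|\le1$ and $\mathbb E[XX^T]\succeq\lambda_xI$.

**Assumption 3 (Gaussian noise).** The payoff noises are independent $N(0,\sigma^2)$ variables, independent of the action sets.

**Assumption 4 (Shape).** For every union of at least two clusters, with mean $\bar\theta$, the quantity $\max_i\|\theta_i-\bar\theta\|^2$ is at most $\kappa$ times the smallest nonzero eigenvalue of the covariance of the $\theta_i$ in that union.

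The first two assumptions are those of Cheng et al. (2023). Assumption 4 holds for every fixed configuration with fixed cluster proportions, however it is scaled or embedded in $\mathbb R^d$. For two clusters, it says that their sizes differ by a factor of at most $\kappa$. Every cluster therefore has at least $n/(m\kappa)$ users.

## 3. Clustering of Bandits via Best Response

**Algorithm 1: CLUB-BR**

**Input:** $m,\gamma,\sigma,\lambda_x$. Set
$$t_0=\Big\lceil\frac{\log^3(nd)}{\lambda_x}\Big(1+\frac{\sigma^2}{\gamma^2}\big(1+\sqrt{d/n}\big)\Big)\Big\rceil,\qquad \nu^2=\frac{2\sigma^2}{\lambda_xt_0}.$$
Start with all users in one group, and repeat the following epoch $m-1$ times.

1. Play uniformly random actions for three batches of $t_0$ rounds. From each batch, each user computes its least-squares estimate and adds independent Gaussian noise that raises its covariance to $\nu^2I$. The algorithm fails if this is impossible.
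2. In each group, of size $N$ say, process each batch as follows. Subtract the group mean, divide by $\nu$, and add one common $N(0,I/N)$ vector. Append independent $N(0,1)$ coordinates up to dimension $D=\max\{d,17N\}$. Call the results of the three batches $y_i,y_i',y_i''$.
3. In each group, run Algorithm 2 for $\lceil5N\log N\rceil$ steps on the weights
$$A_{ij}=\langle y_i,y_j'\rangle+\langle y_i',y_j\rangle\qquad(i\ne j).\tag{1}$$
4. Let $s$ be the resulting split and $U=\sum_js_jy_j$. Sort the group by the scores $\langle y_i'',U\rangle/\|U\|$, and cut it at every gap larger than $6\sqrt\ell$.

Then run any bandit algorithm for known clusters on the resulting groups.

### 3.1. Hedonic Clustering Game

Let $A$ be a symmetric matrix with zero diagonal. A split is a vector of signs $s$, one per player. Player $i$ has utility $\sum_{j:s_j=s_i}A_{ij}$, so its best response is the sign of its *field* $(As)_i$. A best response never decreases the potential $s^TAs$. Ties have probability zero in our models.

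**Algorithm 2: Best-response dynamics**

1. Draw $s(0)$ uniformly at random.
2. At step $t=0,1,\dots$, draw a proposer $i_t$ uniformly and independently. Obtain $s(t+1)$ by moving $i_t$ to the side $\operatorname{sign}(As(t))_{i_t}$.

This is the update rule of CLUB-HG, restricted to two sides. The matrix $A$ stays fixed throughout.

## 4. Performance Guarantees

Complete proofs are in the appendices.

### 4.1. Hedonic Clustering Game

**Definition 1 (Planted game).** The weights are
$$A_{ij}=\frac\lambda{\sqrt n}\langle z_i,z_j\rangle+E_{ij}+W_{ij}\qquad(i\ne j),$$
with the following ingredients.

- The *labels* $z_1,\dots,z_n$ are a uniformly random ordering of a fixed list of vectors satisfying $\|z_i\|^2\le\kappa$, $\frac1n\sum_iz_iz_i^T\succeq I$ and $\|\sum_iz_i\|^2\le\kappa n\ell$.
- $E$ is any fixed symmetric matrix with zero diagonal and $\|E\|\le\kappa\sqrt n$.
- $W$ is symmetric with zero diagonal and independent $N(0,1)$ entries above it. It is independent of the labels.

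Taking traces shows that the labels have dimension at most $\kappa$. When $E=0$, the random ordering is no restriction, by symmetry.

**Theorem 1.** *In a planted game with $\lambda/\log^2n\to\infty$, with high probability Algorithm 2 satisfies*
$$\Big\|\sum_is_i(t)z_i\Big\|\ge cn\qquad\text{for all }t\ge n.$$
*In particular, the equilibrium it reaches has this property. The probability bound is uniform over the list and over $E$.*

*Proof sketch.* Let $M=\sum_is_iz_i$, which starts at norm about $\sqrt n$. A first-time proposer increases $\|M\|$ by about $\lambda\|M\|/n$ on average. So $\|M\|$ should double every $O(n/\lambda)$ steps.

The difficulty is that one doubling period contains up to about $n\ell/\lambda^2$ repeated proposals. Treated adversarially, they would overwhelm an imbalance of size $\sqrt n$. We show instead that the dynamics know too little about the labels to be adversarial.

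Each proposal is one linear query to $A$. Anything computed from the answers can correlate with the labels only as far as the projection of the signal onto the queries allows (Lemma 1). We bound this projection by constructing a small matrix that gives the same answers as the signal (Lemma 4). The repeats then change $M$ by $o(\|M\|)$ per period. Once $\|M\|\ge n/\lambda$, it grows linearly, and the potential prevents it from falling back. □

**Theorem 2.** *In the setting of Theorem 1, suppose also that the labels are scalars with $|z_i|\ge1/\kappa$, and that $\|E\mathbf 1\|_\infty\le\kappa\sqrt{n\ell}$. With high probability, $s(t)=\pm\operatorname{sign}(z)$ for all $t\ge5n\log n$. This split is a Nash equilibrium even if players may also leave to be alone.*

The model in the abstract is the case $z_i=\pm1$, $E=0$. The freedom in $E$ lets us treat the dependent weights (1) as well.

**Theorem 3.** *Let $\mu_1,\dots,\mu_n\in\mathbb R^D$ sum to zero, where $D\ge17n$. Let $\rho^2$ be the smallest nonzero eigenvalue of $\frac1n\sum_i\mu_i\mu_i^T$, and assume $\|\mu_i\|^2\le\kappa\rho^2$. Draw all $y_i,y_i'\sim N(\mu_i,I_D)$ independently, and use the weights (1). If*
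$$\frac{\rho^2\sqrt{n/D}}{\log^2n}\to\infty,$$
*then with high probability $\|\sum_is_i(t)\mu_i\|\ge c\rho n$ for all $t\ge n$. If the $\mu_i$ take two values, then with high probability $s(t)$ is the true partition for all $t\ge5n\log n$.*

After padding $d$-dimensional estimates as in Algorithm 1, the condition reads $\rho^2=\omega((1+\sqrt{d/n})\log^2n)$.

Changing the utilities was necessary. Minimizing the cost of CLUB-HG is equivalent to maximizing $\sum_j(r-\|y_i-y_j\|)$ over the other members $j$ of one's coalition, for a threshold $r$. A player may join any coalition or be alone.

**Proposition 1.** *Take two clusters of sizes $n/3$ and $2n/3$ with means at distance $\Delta$, observed with independent $N(0,I_d)$ noise. Let $n,d\to\infty$ with $\Delta^2=o(\sqrt d)$. With high probability, no threshold $r$ makes the true partition a Nash equilibrium of the distance game.*

### 4.2. Regret Analysis

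**Theorem 4.** *Let Assumptions 1–4 hold, with $m$ and $\kappa$ fixed. With high probability, Algorithm 1 holds the true partition after $\tau=3(m-1)t_0$ rounds. On this event,*
$$R(T)\le2n\tau+R_{\rm known}(T)=\tilde O\Big(\frac n{\lambda_x}+\frac{\sigma^2(n+\sqrt{nd})}{\lambda_x\gamma^2}\Big)+R_{\rm known}(T).$$
*Here $R_{\rm known}(T)$ is the regret, over the remaining rounds, of the chosen algorithm for known clusters.*

*Proof sketch.* Step 4 never cuts a cluster. By Theorem 3, it cuts every group that contains two or more clusters. □

### 4.3. Discussion

**Remark 1.** For two clusters, Theorems 2 and 3 are within any factor $\omega(\log^{3/2}n)$ of the information-theoretic thresholds in Section 1.1. Centralized spectral methods attain those thresholds. The new fact is that uncoordinated selfish moves on one fixed dataset nearly attain them too.

**Remark 2.** Our results describe the equilibrium selected from a random start, not every equilibrium. For more than two clusters, the game supplies a correlated split, and exact recovery also uses the held-out test in step 4. When $d<17N$, our proof needs the added noise coordinates. We do not claim that Theorem 4 is optimal among adaptive bandit algorithms.

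## 5. Conclusion and Future Work

Under Gaussian noise, self-organized clustering can succeed long before any individual user has been learned. The proof rests on the observation that, until the dynamics find the signal, they also lack the information needed to work against it. It remains open to close the logarithmic gap, to treat Bernoulli weights, and to allow an unrestricted number of coalitions.

## A. Proof of Theorem 1

Throughout, $n$ is large. Put
$$\alpha=\lambda/\sqrt n,\qquad Z=E+W,\qquad M_t=\sum_is_i(t)z_i,\qquad R_0=\sqrt n\,\ell^{-1/4}.$$
Let $S_{ij}=\alpha\langle z_i,z_j\rangle$ for $i\neq j$. We study the first $K=\lfloor\varepsilon n\rfloor$ steps, where the constant $\varepsilon\le1/30$ is chosen in Section A.4. The constants $c_0$ and $C_0$ below depend only on $\kappa$.

We use the following facts.

**(F1)** Suppose adapted variables in $[0,b]$ have conditional means summing to at most $a$. Their sum exceeds $2a+5b\ell$ with probability at most $n^{-5}$. This follows from $e^x\le1+2x$ on $[0,1]$.

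**(F2)** Let $\zeta$ be a uniformly random ordering of fixed numbers in $[-b,b]$, and let $v$ be fixed. Then $\sum_iv_i\zeta_i$ minus its mean is sub-Gaussian with variance proxy $16b^2\|v\|^2$. To see this, reveal the entries in decreasing order of $|v_i|$. Swapping entry $i$ with a later entry changes the sum by at most $4b|v_i|$. This bounds the martingale differences, and Azuma's inequality applies.

**(F3)** For $N\le D$, the singular values of an $N\times D$ standard Gaussian matrix lie in $\sqrt D\pm(\sqrt N+x)$ with probability at least $1-2e^{-x^2/2}$. Also, $\|W\|\le3\sqrt n$ with high probability (Davidson and Szarek, 2001).

### A.1. What the dynamics know about the labels

Regard symmetric matrices with zero diagonal as vectors indexed by unordered pairs, and write $|\cdot|$ for the Euclidean norm of such a vector. Let $q_t$ have entry $s_j(t)$ at each pair $\{i_t,j\}$, and zeros elsewhere. The field seen at step $t$ is then $\langle A,q_t\rangle$.

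Define $I_t$ as the squared norm of the projection of $S$ onto the span of $q_0,\dots,q_{t-1}$.

**Lemma 1.** *Fix $t$. Let $v\in\mathbb R^n$ be a function of $s(0)$, the proposer sequence and the first $t$ fields. With probability at least $1-2n^{-5}$,*
$$\Big\|\sum_iv_iz_i\Big\|^2\le C\|v\|^2(I_t+\ell).$$

*Proof.* Condition on $s(0)$ and the proposers. Apply Gram–Schmidt to $q_0,\dots,q_{t-1}$, skipping dependent queries, to obtain orthonormal vectors $e_k$. Put $Y_k=\langle A-E,e_k\rangle$ and $a_k=\langle S,e_k\rangle$, so that $I_t=\sum_ka_k^2$.

The $Y_k$ and the fields determine each other, and $e_k$ is determined by the earlier $Y$'s. Given the labels and the earlier $Y$'s, we therefore have $Y_k\sim N(a_k,1)$.

Let $\mathbb Q$ be the law under which the labels have the same distribution but the $Y_k$ are independent $N(0,1)$ variables, independent of the labels. The likelihood ratio of the true law to $\mathbb Q$ is
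$$\mathcal L=\exp\Big(\sum_ka_k(Y_k-a_k)+I_t/2\Big).$$
The exponential martingale gives $\mathbb E[\mathcal Le^{-I_t}]=1$.

Let $\bar z$ be the mean label and $\Xi=\|\sum_iv_i(z_i-\bar z)\|^2/(C\|v\|^2)$, with $\Xi=0$ if $v=0$. Under $\mathbb Q$, the vector $v$ is independent of the labels. Applying (F2) to each of the at most $\kappa$ coordinates gives, for large $C$,
$$\mathbb E[e^\Xi/\mathcal L]=\mathbb E_{\mathbb Q}e^\Xi\le2.$$
By Cauchy–Schwarz, $\mathbb Ee^{(\Xi-I_t)/2}\le\sqrt2$. Hence $\Xi\le I_t+10\ell$ with probability at least $1-2n^{-5}$.

Finally, $\|\sum_iv_i\bar z\|^2\le n\|v\|^2\|\bar z\|^2\le\kappa\ell\|v\|^2$. □

### A.2. First-time proposers

Let $P_0$ be the set of players who never propose in the first $K$ steps, and $P_1$ the set of those who propose exactly once. Note that $|P_0|\ge n/2$. A step is *fresh* if its proposer has not proposed before, and a *repeat* otherwise.

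For $i\notin P_0$, put
$$\xi_i=\sum_{j\in P_0}W_{ij}s_j(0).$$
Given $s(0)$ and the proposers, these are independent $N(0,|P_0|)$ variables. At a fresh step $t$ with proposer $i$, put $b_t=(Zs(t))_i-\xi_i$. The field at this step is
$$\alpha\langle z_i,M_t\rangle-\alpha\|z_i\|^2s_i(0)+b_t+\xi_i.\tag{2}$$
Call the step *good* if $i\in P_1$ and $|b_t|\le C_0\sqrt n$, where $C_0=10(\kappa+3)+3$.

Let $\mathcal F_t$ be generated by:

- $s(0)$ and all proposers;
- the entries $W_{ij}$ with $i,j\notin P_0$;
- the set of list items assigned to each side of $s(0)$;
- the list items and the variables $\xi_i$ of the players who proposed before step $t$.

By induction, $s(t)$ and $M_t$ are $\mathcal F_t$-measurable, and so is $b_t$ at a fresh step. At such a step, $\xi_i$ and $z_i$ are independent given $\mathcal F_t$. The former is $N(0,|P_0|)$. The latter is uniform on its *pool*, meaning the unrevealed items on the initial side of $i$.

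Call a pool *regular* if its mean has norm at most $C\sqrt{\ell/n}$ and its second-moment matrix is at least $I/2$.

**Lemma 2.** *There is a constant $C_1$ such that the following hold with high probability.*

1. *$\|Z\|\le(\kappa+3)\sqrt n$ and $\|M_0\|\ge R_0$, and all pools before step $K$ are regular.*
2. *Every interval of steps $J\subseteq[0,K)$ with $|J|\ge C_1\ell$ has at most $6\varepsilon|J|$ steps with proposer outside $P_1$, and at least $|J|/2$ good steps.*
3. *If also $\lambda\le n$ and $\|M_t\|\le2n/\lambda$ throughout such an interval, then at least $c|J|$ players of $P_1$ change sides during it.*

*Proof.* (1) The first bound follows from (F3). Given the labels, a coordinate of $M_0$ is a sum of bounded independent terms with variance at least $n$. The Berry–Esseen theorem gives the second bound. Given $s(0)$ and the proposers, each pool is a uniform subset of the list, and with high probability all pools have size at least $n/4$. Regularity follows from (F2) and a union bound.

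(2) Reveal the proposers outside $J$ first, and then those in $J$ in order. Each of the latter equals an already revealed proposer with conditional probability at most $\varepsilon$. By (F1), there are at most $3\varepsilon|J|$ such collisions. Each accounts for at most two steps of $J$ with proposer outside $P_1$.

If $\|Z\|\le(\kappa+3)\sqrt n$, then for every split $s$, at most $n/100$ coordinates of $Zs$ exceed $10(\kappa+3)\sqrt n$ in absolute value. Condition on the weights and apply (F1) to the random proposers. At most $|J|/10$ steps select such a coordinate.

Conditioning instead on the proposers, at most $|J|/10$ fresh steps have $|\xi_i|>3\sqrt n$. Every step outside these three exceptional sets is good. A union bound over the at most $n^2$ intervals proves the claim.

(3) At a good step with $\|M_t\|\le2n/\lambda$, the first three terms of (2) are $O(\sqrt n)$. The proposer therefore changes sides with conditional probability at least a constant. These conditions on the step are $\mathcal F_t$-measurable. Azuma's inequality, a union bound and part 2 give the claim for large $C_1$. □

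**Lemma 3.** *Consider a fresh step $t$ with a regular pool. Let $y$ be $\mathcal F_t$-measurable with $\|y\|\ge R_0/2$, and let $e=y/\|y\|$. Then*
$$\mathbb E[\langle e,M_{t+1}-M_t\rangle\mid\mathcal F_t]\ge c_0\mathbf 1_{\{t\text{ good}\}}\min\Big\{\frac{\lambda\|y\|}n,1\Big\}-C\sqrt{\frac\ell n}-C\frac{\lambda\|M_t-y\|}n.$$

*Proof.* Let $\psi(w)=\mathbb E\operatorname{sign}(w+\xi_i)$. This function is increasing and $2/\sqrt n$-Lipschitz. For $|b|\le C_0\sqrt n$, it satisfies
$$|\psi(b+w)-\psi(b)|\ge c\min\{|w|/\sqrt n,1\}.$$

Write $\zeta=\langle e,z_i\rangle$. By (2), the expectation to be bounded is
$$\mathbb E\Big[\zeta\Big(\psi\big(b_t+\alpha\langle z_i,M_t\rangle-\alpha\|z_i\|^2s_i(0)\big)-s_i(0)\Big)\Bigm|\mathcal F_t\Big].$$
Replacing $M_t$ by $y$ changes it by at most $2\kappa\lambda\|M_t-y\|/n$. Replacing the last $s_i(0)$ by $\psi(b_t)$ changes it by at most $C\sqrt{\ell/n}$, by regularity. What remains is the conditional mean of
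$$\zeta\big(\psi(b_t+w)-\psi(b_t)\big),\qquad w=\alpha\big(\|y\|\zeta-\|z_i\|^2s_i(0)\big).$$

If $|\zeta|<2\kappa/\|y\|$, this has absolute value at most $4\kappa/\|y\|\le C\sqrt{\ell/n}$.

Otherwise, $w$ has the sign of $\zeta$ and $|w|\ge\alpha\|y\||\zeta|/2$. The expression is then nonnegative. At a good step it is at least $c\zeta^2\min\{\lambda\|y\|/n,1\}$, since $|\zeta|\le\sqrt\kappa$.

Regularity gives $\mathbb E[\zeta^2\mid\mathcal F_t]\ge1/2$, and the first case contributes only $o(1)$ to this second moment. The bound follows. □

### A.3. Bounding the information

Let $f_k=\langle S,q_k\rangle$ be the signal part of the field at step $k$. For a repeat $k$, let $k'$ be the previous step with the same proposer, and let $g_k=k-k'$ be its *gap*. Let $D_k$ count the players of $P_1$ who changed sides between $k'$ and $k$. Directly from the definitions,
$$|f_k|\le\alpha\sqrt\kappa(\|M_k\|+\sqrt\kappa),\qquad|f_k-f_{k'}|\le2\alpha\kappa g_k.\tag{3}$$

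**Lemma 4.** *Let $t\le K$, and suppose $D_k>0$ for every repeat $k<t$. Then*
$$I_t\le\frac4n\sum_{k<t}f_k^2+2\sum_{\text{repeats }k<t}\frac{(f_k-f_{k'})^2}{D_k}.$$

*Proof.* Any $H$ with $\langle H,q_k\rangle=f_k$ for all $k<t$ has the same projection as $S$, so $I_t\le|H|^2$. We construct such an $H$ as $H'+H''$.

The matrix $H'$ reproduces the changes in each player's answers. For each repeat $k<t$, and each of the $D_k$ players $j$ counted above, put
$$H'_{i_kj}=s_j(k)\,\frac{f_k-f_{k'}}{2D_k}.$$
All other entries are zero. No pair is assigned twice, because $j$ proposes only once and $i_k\notin P_1$. Thus $|H'|^2=\sum(f_k-f_{k'})^2/(4D_k)$.

Suppose $i\notin P_1$ proposes at steps $k_1<\dots<k_p$ before $t$. Telescoping gives
$$\langle H',q_{k_a}\rangle=f_{k_a}-\tfrac12(f_{k_1}+f_{k_p}).$$
So the residual $r_i=f_{k_a}-\langle H',q_{k_a}\rangle$ is the same at all these steps.

A player $i\in P_1$ who proposes at step $k<t$ has a single residual $r_i=f_k-\langle H',q_k\rangle$. It satisfies $r_i^2\le2f_k^2+2n\sum_j(H'_{ij})^2$. Altogether,
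$$\sum_ir_i^2\le2\sum_{k<t}f_k^2+2n|H'|^2.$$

The matrix $H''$ supplies the residuals. For each player $i$ who proposed before $t$ and each $j\in P_0$, put $H''_{ij}=r_is_j(0)/|P_0|$, with zeros elsewhere. Players in $P_0$ neither move nor query, so $H$ satisfies every constraint.

The two supports are disjoint, and $|H''|^2\le(2/n)\sum_ir_i^2$. Hence $|H|^2\le(4/n)\sum_{k<t}f_k^2+5|H'|^2$. □

### A.4. Completing the proof

Fix $\varepsilon=\min\{1/30,c_0/(150\sqrt\kappa)\}$. For $a\le t\le K$, let $B_{a,t}$ be the sum of $M_{k+1}-M_k$ over the repeats $k\in[a,t)$.

We have $B_{a,t}=\sum_iv_iz_i$, where $v$ is determined by $s(0)$, the proposers and the first $t$ fields. It is supported on the players who repeat in $[a,t)$. Also $|v_i|\le2$, because a player's successive moves telescope.

We work on the intersection of three events, each of high probability:

- the conclusions of Lemma 2;
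- the conclusion of Lemma 1 for every $B_{a,t}$;
- for all $a<t\le K$, and for both choices $y_k=M_k$ and $y_k=M_k-B_{a,k}$, the sum of $\langle y_k/\|y_k\|,M_{k+1}-M_k\rangle$ over fresh $k\in[a,t)$ is within $C\sqrt{(t-a)\ell}$ of the sum of its conditional means.

The last event follows from Azuma's inequality, with the convention $0/0=0$.

**Exponential growth.** Put $R_*=\max\{R_0,n/\lambda\}$. We show that $\|M_t\|\ge R_*$ at some time $t=o(n)$. This holds at $t=0$ if $n/\lambda\le R_0$. So assume $\lambda<n/R_0=\sqrt n\,\ell^{1/4}$.

Let $u=\lceil8n/(c_0\lambda)\rceil$, and note that $\ell u=o(n)$. With high probability, the first $\ell u$ steps have three further properties.

- (a) Every repeat has $g_k\ge2C_1\ell$.
- (b) Any $u$ consecutive steps contain at most $C\ell(n/\lambda^2+1)$ repeats.
- (c) Over the repeats in any $u$ consecutive steps, $\sum1/\max\{g_k,R_0\}\le C\ell(1/\lambda+1/R_0)$.

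Indeed, each possible gap has conditional probability at most $1/n$. So (a) fails with probability $O(\ell^2u/n)=O(\ell^2/\lambda)$. Properties (b) and (c) follow from (F1), with conditional means at most $\ell u/n$ and $(1+\ell)/n$ per step, respectively.

Let $R_j=2^jR_0$, and let $T_j$ be the first time with $\|M_t\|\ge R_j$, so that $T_0=0$. We prove by induction that
$$T_{j+1}\le T_j+u\qquad\text{whenever }R_j\le n/\lambda.\tag{4}$$
There are fewer than $\ell$ such indices, so all the steps involved are among the first $\ell u$.

Suppose (4) first fails at $j$. Put $a=T_j$ and $R=R_j$. Then $\|M_t\|<2R\le2n/\lambda$ for all $t\le a+u$. By (a) and Lemma 2(3), every repeat before $a+u$ has $D_k\ge cg_k$.

Divide $[0,a+u)$ into the periods $[T_h,T_{h+1})$ for $h<j$, and the period $[a,a+u)$ for $h=j$. Each has length at most $u$. For a step $k$ in period $h$, (3) gives $|f_k|\le C\alpha R_h$. If $k$ is a repeat, it also gives
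$$\frac{(f_k-f_{k'})^2}{D_k}\le C\alpha^2\frac{\min\{R_h,g_k\}^2}{g_k}\le\frac{C\alpha^2R_h^2}{\max\{g_k,R_0\}}.$$
Apply Lemma 4 and (c), and sum the geometric series in $h$. For $t\le a+u$,
$$I_t\le C\frac{\lambda^2}nR^2\ell\Big(\frac1\lambda+\frac1{R_0}\Big).$$
By Lemma 1 and (b), uniformly over $a\le t\le a+u$,
$$\frac{\|B_{a,t}\|^2}{R^2}\le C\ell^2\Big(1+\frac{\lambda^2}n\Big)\Big(\frac1\lambda+\frac1{R_0}\Big)+\frac{C\ell^2}{R_0^2}\Big(\frac n{\lambda^2}+1\Big)=o(1).\tag{5}$$
Here we used $\ell^2/\lambda\to0$ and $\lambda^2/n\le\sqrt\ell$.

Now put $y_t=M_t-B_{a,t}$. It changes only at fresh steps, where convexity of the norm gives
$$\|y_{t+1}\|-\|y_t\|\ge\langle y_t/\|y_t\|,M_{t+1}-M_t\rangle.$$
Lemma 3 applies as long as $\|y_t\|\ge R/2$. Over at most $u$ steps, its error terms and the Azuma deviation total at most
$$Cu\sqrt{\ell/n}+Cu\frac\lambda n\max_t\|B_{a,t}\|+C\sqrt{u\ell}=o(R),$$
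by (5). Induction on $t$ therefore shows that $\|y_t\|\ge R/2$ throughout the period.

Since $u\ge C_1\ell$, at least $u/2$ of these steps are good. Thus
$$\|y_{a+u}\|\ge R+\frac u2\cdot c_0\frac{\lambda R}{2n}-o(R)\ge3R-o(R).$$
Together with (5), this contradicts $\|M_{a+u}\|<2R$. This proves (4).

**Linear growth.** Let $a=o(n)$ satisfy $\|M_a\|\ge R_*$, and apply Lemma 3 with $y=M_t$. While $\|M_t\|\ge R_*/2$, its main term at a good step is at least $c_0/2$. A repeat lowers the norm by at most $2\sqrt\kappa$.

Suppose the norm is at least $R_*/2$ on $[a,a+g)$, where $a+g\le K$ and $g\ge C_2\ell$ for a large constant $C_2$. By Lemma 2(2),
$$\|M_{a+g}\|\ge R_*+g\Big(\frac{c_0}4-12\sqrt\kappa\,\varepsilon-o(1)\Big)-C\sqrt{g\ell}\ge R_*+\frac{c_0g}{10}.$$
The first $C_2\ell$ steps lose only $O(\ell)=o(R_*)$. By induction, the supposition holds up to step $K$. Hence $\|M_K\|\ge c_0K/20$.

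**Persistence.** The potential equals $\alpha\|M_t\|^2+s(t)^TZs(t)$ plus a constant, and it never decreases. For every sequence of later proposers, therefore,
$$\|M_t\|^2\ge\|M_K\|^2-2(\kappa+3)n^2/\lambda\qquad(t\ge K).\tag{6}$$
This proves the theorem. □

## B. Proof of Theorem 2

Let $s^*=\operatorname{sign}(z)$. Each row of $E$ has norm at most $\kappa\sqrt n$, and $|\mathbb E(Es^*)_i|\le|(E\mathbf 1)_i|$. By (F2) and Gaussian tail bounds, with high probability
$$\|Zs^*\|_\infty+\|Z\mathbf 1\|_\infty\le C\sqrt{n\ell}.$$

Condition on labels, weights and a history of $K$ steps for which this bound holds, $\|Z\|\le C\sqrt n$, and $|M_K|\ge c_0K/20$. By (6), $|M_t|\ge cn$ from then on, so its sign never changes. By symmetry, take it to be positive.

For $t\ge K$, the field of player $i$ is
$$\alpha z_i(M_t-s_i(t)z_i)+(Zs^*)_i+\big(Z(s(t)-s^*)\big)_i.$$
The first term has sign $s_i^*$ and magnitude at least $c\lambda\sqrt n$. The second is $o(\lambda\sqrt n)$.

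Let $e_t$ count the players with $s_i(t)\ne s_i^*$. Since $\|Z(s(t)-s^*)\|^2\le Cne_t$, at most $Ce_t/\lambda^2\le e_t/2$ players have a best response different from $s_i^*$. Hence
$$\mathbb E[e_{t+1}\mid s(t)]\le\Big(1-\frac1{2n}\Big)e_t.$$
After $4n\ell$ further steps, the expected number of errors is at most $1/n$. The state $s^*$ is absorbing.

At $s^*$, player $i$ has utility $\frac12((A\mathbf 1)_i+s_i^*(As^*)_i)$. The first summand is $O(\lambda\sqrt\ell+\sqrt{n\ell})$, and the second is at least $c\lambda\sqrt n$. The utility is positive, so no player prefers to be alone. □

## C. Proof of Theorem 3

The problem is invariant under renaming the players, so we may order the $\mu_i$ uniformly at random. Their span has dimension $p\le\kappa$.

Let $\tilde\mu_i$ and $v_i$ be the projections onto this span of $(y_i+y_i')/2$ and $(y_i-y_i')/2$. Then $\tilde\mu_i-\mu_i$ and $v_i$ are independent $N(0,I_p/2)$ vectors. The remaining coordinates of the $y_i$ and $y_i'$ form independent standard Gaussian matrices $G,G'$ of size $n\times D'$, where $D'=D-p\ge16n$. For $i\ne j$,
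$$A_{ij}=2\langle\tilde\mu_i,\tilde\mu_j\rangle-2\langle v_i,v_j\rangle+(GG'^T+G'G^T)_{ij}.$$

**The noise.** By (F3), with high probability the singular values of $G'$ lie in $[\sqrt{D'}/2,3\sqrt{D'}/2]$. Given such a $G'$, the rows of $GG'^T$ are independent $N(0,G'G'^T)$ vectors. So $GG'^T$ has the law of
$$\tfrac12\sqrt{D'}\,\Gamma+\Gamma'Q,\qquad Q=\big(G'G'^T-\tfrac14D'I\big)^{1/2},$$
where $\Gamma,\Gamma'$ are independent standard Gaussian $n\times n$ matrices.

Divide the weights by $\beta=\sqrt{D'/2}$, which does not change the dynamics. The terms containing $\Gamma$ give exactly the matrix $W$ of Definition 1. Let $E$ be the off-diagonal part of
$$\beta^{-1}\big(\Gamma'Q+Q\Gamma'^T-2(\langle v_i,v_j\rangle)_{ij}\big).$$
The matrices $E$ and $W$ and the family $(\mu_i,\tilde\mu_i)_i$ are independent. We have $\|Q\|\le3\beta$ and $\beta\ge\sqrt n$, and deleting the diagonal at most doubles the operator norm. So (F3) gives $\|E\|\le C\sqrt n$ with high probability.

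Given $Q$, the entries of $\Gamma'Q\mathbf 1$ and $Q\Gamma'^T\mathbf 1$ are Gaussian with variance $O(n\beta^2)$. The diagonal entries of $\Gamma'Q$ have variance $O(\beta^2)$. With high probability, $\max_i\|v_i\|\le C\sqrt\ell$ and $\|\sum_iv_i\|\le C\sqrt{n\ell}$. It follows that $\|E\mathbf 1\|_\infty\le C\sqrt{n\ell}$ with high probability.

**The signal.** Put $z_i=2\tilde\mu_i/\rho$. The signal term becomes $\lambda\langle z_i,z_j\rangle/\sqrt n$, with
$$\lambda=\frac{\rho^2\sqrt n}{2\beta}\ge\frac{\rho^2}2\sqrt{\frac nD}.$$
Thus $\lambda/\ell^2\to\infty$, and also $\rho/\ell\to\infty$.

With high probability, $\max_i\|\tilde\mu_i-\mu_i\|\le C\sqrt\ell=o(\rho)$ and $\|\sum_i\tilde\mu_i\|\le C\sqrt{n\ell}$. The list $(z_i)$ then satisfies Definition 1 with a larger constant $\kappa$. Condition on $E$ and on the unordered list, and apply Theorem 1. Replacing $\tilde\mu_i$ by $\mu_i$ changes $\sum_is_i\tilde\mu_i$ by $o(\rho n)$, which proves the first claim.

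If the $\mu_i$ take two values, then $p=1$ and these values have opposite signs. The product of their magnitudes is $\rho^2$, so $|\mu_i|\ge\rho/\sqrt\kappa$. Hence $z_i$ has the sign of $\mu_i$ and is bounded away from zero. Theorem 2 gives the second claim. □

## D. Proof of Proposition 1

Put $k=n/3$. For a player $i$ in the smaller cluster, let $a_i$ be its average distance to the other members of its cluster, and $a_i'$ its average distance to the larger cluster. Stability requires $r\ge a_i$ and $2k(r-a_i')\le(k-1)(r-a_i)$. Therefore
$$0\le r-a_i\le2|a_i'-a_i|.\tag{7}$$

Let $g_i$ be the noise of player $i$, and let $\delta$ be the difference of the cluster means. Given $g_i$, the distances from $i$ to the other players are independent. They have variance at most one, by the Gaussian Poincaré inequality. Their second moments are $\|g_i\|^2+d$ within the cluster and $\|g_i+\delta\|^2+d$ across clusters.

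These second moments differ by $\Delta^2+O_P(\Delta)=o_P(\sqrt d)$. Hence both $a_i$ and $a_i'$ equal $\sqrt{\|g_i\|^2+d}+o_P(1)$.

By the central limit theorem, $\sqrt{\|g_i\|^2+d}-\sqrt{2d}$ converges in law to $N(0,1/4)$. For two fixed players $1,2$ of the smaller cluster, $a_1-a_2$ thus converges in law to $N(0,1/2)$. But if any $r$ satisfies (7) for both players, then
$$|a_1-a_2|\le2|a_1'-a_1|+2|a_2'-a_2|=o_P(1).$$
This event has probability $o(1)$. □

## E. Proof of Theorem 4

A user's selected actions are i.i.d. copies of $X$. By the matrix Chernoff bound (Tropp, 2012), the Gram matrix of a batch has smallest eigenvalue below $\lambda_xt_0/2$ with probability at most $de^{-\lambda_xt_0/8}$. With high probability, this happens for no user and no batch.

Condition on such actions. Every least-squares estimate is Gaussian with mean $\theta_i$ and covariance at most $\nu^2I$. Step 1 therefore produces independent $N(\theta_i,\nu^2I)$ estimates.

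In step 2, centering subtracts $I/N$ from every block of the joint covariance of the rescaled estimates, and the common vector adds it back. So, given the previous epochs, the vectors $y_i,y_i',y_i''$ in a group are independent $N(\mu_i,I_D)$. Here $\mu_i$ is $(\theta_i-\bar\theta)/\nu$, padded with zeros.

**No cluster is cut.** Given $U$, each score is $\langle\mu_i,U\rangle/\|U\|$ plus $N(0,1)$ noise. With high probability, all these noises, over all epochs, are at most $3\sqrt\ell$ in absolute value. The scores of a cluster then lie in an interval of length $6\sqrt\ell$, so step 4 keeps the cluster together. In particular, every group has $N\ge n/(m\kappa)$.

**Every mixed group is cut.** For a group with at least two clusters, Assumptions 1 and 4 give
$$\rho^2\ge\frac{\gamma^2}{4\kappa\nu^2}\ge\frac{(1+\sqrt{d/n})\log^3(nd)}{8\kappa}.$$
Hence $\rho^2\sqrt{N/D}\ge c\ell^3$, and Theorem 3 gives $\|\sum_is_i\mu_i\|\ge c\rho N$ with high probability.

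Within the span of the $\mu_i$, the noise in $U$ has norm $O(N\sqrt\ell)=o(\rho N)$. Orthogonally to that span, it has norm $O(\sqrt{DN})$ by (F3). Both bounds hold with high probability, uniformly over $s$. The root mean square of the noiseless scores is therefore at least
$$c\min\{\rho,\ \rho^2\sqrt{N/D}\}\ge c\ell^{3/2}.$$
These scores average to zero and take at most $m$ values. So two consecutive values differ by more than $12\sqrt\ell$, and step 4 cuts the group.

There are at most $m^2$ games, so with high probability all these conclusions hold together. After $m-1$ epochs, the groups are exactly the clusters. Each of the first $\tau$ rounds costs at most $2$ per user, which gives the regret bound. □
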